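# The exact growth of orthogonal polynomials at a zero of fractional order, for a regular factor in Baxter's class. Application to Beurling classes

Claude

*Autonomous unpublished manuscript*

**Résumé.** Soit $\Phi_N$ le polynôme orthogonal unitaire pour le poids $|1-z|^{2\alpha}c$, où $\alpha>-\frac12$. Lorsque les coefficients de Verblunsky de $c$ vérifient $\sum\operatorname{artanh}|\gamma_n|\le A$, les bornes supérieure et inférieure de $|\Phi_N(1)|$ sont d'ordre exact $N^{\alpha\pm\kappa_A}$, avec $\kappa_A=\frac1\pi\arcsin(|\sin\pi\alpha|\tanh A)$. Pour $\alpha$ non entier, nous en déduisons dans quelles classes de Beurling l'asymptotique de Rambour et Seghier reste vraie.

**Abstract.** Let $\Phi_N$ be the monic orthogonal polynomial on the circle for the weight $|1-z|^{2\alpha}c$, where $\alpha>-\frac12$. Let $c$ range over the densities whose Verblunsky coefficients satisfy $\sum\operatorname{artanh}|\gamma_n|\le A$. We prove that the supremum and infimum of $|\Phi_N(1)|$ are, up to bounded factors, $N^{\alpha\pm\kappa_A}$, where $\kappa_A=\frac1\pi\arcsin(|\sin\pi\alpha|\tanh A)$. Thus Baxter's bounds survive at a zero of integer order $\alpha$ and fail at every other order. For non-integer $\alpha$, we deduce that the asymptotic formula of Rambour and Seghier for $\Phi_N^{(j)}(1)$ holds for every positive $c$ in a Beurling class $\mathcal W_\mu$ if and only if $\liminf\mu_n/\log n>0$.

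**Keywords.** Orthogonal polynomials, Fisher–Hartwig singularity, Baxter's theorem, Beurling classes, unitary random matrices.

## 1. Introduction

Let $U_N$ be a random unitary matrix whose eigenangles have a density proportional to
$$\prod_{j}f(e^{i\theta_j})\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^2 .$$
By Heine's formula, $\mathbb E\det(z-U_N)$ is the monic orthogonal polynomial $\Phi_N(z)$ of the weight $f$. We study its value at the singular point of
$$f(z)=|1-z|^{2\alpha}c(z),\qquad \alpha>-\tfrac12,\quad c>0. \tag{1}$$
Write $c=|c_1|^2$, with $c_1$ outer and $c_1(0)>0$. For $|\alpha|<\frac12$ and $c$ in a Beurling class of index $\frac32$, Rambour and Seghier [15, Theorems 3 and 4] obtain
$$\Phi_N^{(j)}(1)\sim\frac{\Gamma(\alpha+j+1)}{\Gamma(2\alpha+j+1)}\,\frac{c_1(0)}{\overline{c_1(1)}}\,N^{\alpha+j},\qquad j=0,1,\dots \tag{2}$$
They use these values to describe the eigenvalues of $U_N$ near $1$.

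How far can the hypothesis on $c$ be weakened? For $\alpha=0$, Baxter's theorem [4] shows that absolute convergence of the Fourier series of $c$ is enough. For positive $c$, this condition is equivalent to summability of the Verblunsky coefficients $\gamma_n$ of $c$.

We show that it is not enough when $\alpha$ is not an integer, and we measure the failure exactly. Under the constraint $\sum\operatorname{artanh}|\gamma_n|\le A$, Theorem 2 gives
$$\sup_c|\Phi_N(1)|\asymp N^{\alpha+\kappa_A},\qquad \inf_c|\Phi_N(1)|\asymp N^{\alpha-\kappa_A},\qquad \kappa_A=\frac1\pi\arcsin\bigl(|\sin\pi\alpha|\tanh A\bigr). \tag{3}$$
The extremal factors oscillate at frequency $N$. For example, the two weights $|1-z|^{1/2}\,|1\mp z^N/\sqrt2|^{-2}$ give $\Phi_N(1)\asymp N^{5/12}$ and $\Phi_N(1)\asymp N^{1/12}$, in place of $N^{1/4}$.

Superposing such oscillations gives a single factor $c$ for which (2) fails (Theorem 3). It follows that, for non-integer $\alpha$, the Beurling weight required for (2) is exactly the logarithm (Theorem 4). All these lower bounds come from Theorem 1, which determines $\Phi_N(1)$ up to a bounded factor for every positive even $c$ in the Wiener algebra.

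The closest earlier results are of two kinds. On the positive side, Martínez-Finkelshtein, McLaughlin and Saff [14] and Deift, Its and Krasovsky [7] treat analytic or sufficiently smooth factors. Badkov [3] obtains two-sided bounds at the singularities under a Dini condition on $c$. The sufficiency part of Theorem 4 belongs to this circle of ideas, and we claim no novelty for it.

On the negative side, the examples for Steklov's problem show that, already for $\alpha=0$, the polynomials can be unbounded. This happens for weights bounded below [2], bounded on both sides [8], or positive and continuous [1]; see [6] for a recent account. By Baxter's theorem, none of these examples can be carried out under a bound on $\sum\operatorname{artanh}|\gamma_n|$. The growth in (3) comes from the interaction of the zero with the oscillations of $c$. We know of no earlier example of this effect.

The proof compares the polynomials of $f$ and of $c$ through a Wronskian, as in the Riemann–Hilbert method (see [9] for its use in Baxter's class). We then freeze the coefficients at each scale, in a basis taken from Bessonov and Denisov [5]. An arcsine related to ours occurs in Inoue's computation of partial autocorrelations [10]. An appendix proves the sufficiency part of Theorem 4 by the classical method of Korous [17, §7.1].

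## 2. Notations and definitions. Statement of the results

### 2.1. Notations. Definitions

Let $m$ be normalized Lebesgue measure on the circle $\mathbb T$. A Beurling weight is a sequence with $\mu_n\ge1$, $\mu_{-n}=\mu_n$ and $\mu_{n+k}\le\mu_n\mu_k$. The class $\mathcal W_\mu$ is the Banach algebra with norm $\|g\|_\mu=\sum\mu_n|\hat g(n)|$. We may assume $\mu_0=1$. The choice $\mu\equiv1$ gives the Wiener algebra $\mathcal W$. "Positive" means strictly positive, and $c$ is even if $c(\bar z)=c(z)$.

For the weight (1), let $\varphi_n$ be the orthonormal polynomials, and put
$$\varphi_n^*(z)=z^n\overline{\varphi_n(1/\bar z)},\qquad K_N(z,y)=\sum_{n=0}^N\varphi_n(z)\overline{\varphi_n(y)}.$$
We use the following standard facts [16]. The zeros of $\varphi_n$ lie in the open disc, and $|\varphi_n|\le|\varphi_n^*|$ there. The number $K_N(z,z)$ is the maximum of $|g(z)|^2/\int|g|^2f\,dm$ over polynomials of degree at most $N$. Finally,
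$$(1-z\bar y)K_N(z,y)=\varphi_N^*(z)\overline{\varphi_N^*(y)}-z\bar y\,\varphi_N(z)\overline{\varphi_N(y)}. \tag{4}$$

A superscript $0$ refers to the weight $w=|1-z|^{2\alpha}$. Its polynomials satisfy the classical estimate
$$|\varphi_n^{0*}(z)|\asymp\Bigl(|1-z|+\frac1{n+1}\Bigr)^{-\alpha},\qquad |z|\le1. \tag{5}$$
On $\mathbb T$ this is the Jacobi case of Badkov's bounds [3]. It extends to the disc by the maximum principle, applied to $\varphi_n^{0*}(z)(1-e^{-1/(n+1)}z)^\alpha$ and to its reciprocal.

Multiplying $c$ by a constant does not change $\Phi_N$, so we normalize $\int c\,dm=1$. Let $q_n$ be the orthonormal polynomials of $c$ alone. Its Verblunsky coefficients are defined by
$$\sqrt{1-|\gamma_n|^2}\;q_{n+1}^*=q_n^*-\gamma_nzq_n. \tag{6}$$
They are real exactly when $c$ is even. Baxter's theorem [4], [16, Ch. 5] states that a probability measure has summable Verblunsky coefficients if and only if it has a positive density in $\mathcal W$. We set
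$$a_n=\operatorname{artanh}|\gamma_n|,\qquad \mathcal B_A=\Bigl\{c:\ \sum_{n\ge0}a_n\le A\Bigr\}.$$
Every normalized positive $c\in\mathcal W$ therefore belongs to some $\mathcal B_A$.

Put $b_n=zq_n/q_n^*$, and let $s_n$ be the Schur function with parameters $\gamma_n,\gamma_{n+1},\dots$ Then
$$b_0=z,\qquad b_{n+1}=z\,\frac{b_n-\bar\gamma_n}{1-\gamma_nb_n},\qquad s_n=\frac{\gamma_n+zs_{n+1}}{1+\bar\gamma_nzs_{n+1}}. \tag{7}$$
Khrushchev's formula [13], [16, §9.2] reads
$$c=\frac{1-|s_N|^2}{|E|^2}\quad\text{a.e. on }\mathbb T,\qquad\text{where } E=q_N^*-zq_Ns_N. \tag{8}$$

For $x>0$ and $-1<\varepsilon<1$, define
$$\varepsilon_N(x)=\frac{\overline{s_N(e^{-x})}-b_N(e^{-x})}{1-b_N(e^{-x})s_N(e^{-x})},\qquad \kappa(\varepsilon)=\frac1\pi\arcsin(\varepsilon\sin\pi\alpha),$$
and
$$I_N=\int_{1/N}^1\bigl|\kappa(|\varepsilon_N(x)|)\bigr|\,\frac{dx}x .$$

Throughout, $\alpha>-\frac12$, $A>0$ and $N\ge16$. Outside the appendix, the constants in $C$, $O(\cdot)$ and $\asymp$ depend only on $\alpha$ and $A$.

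### 2.2. Statement of the results

#### 2.2.1. Orthogonal polynomials

**Theorem 1.** *Let $c\in\mathcal B_A$.*

*i) For $0\le j\le N/2$ there is a constant $C_j$, depending only on $\alpha$, $A$ and $j$, such that*
$$C_j^{-1}N^{\alpha+j}e^{-I_N}\le|\Phi_N^{(j)}(1)|\le C_jN^{\alpha+j}e^{I_N}.$$

*ii) If $c$ is even, then*
$$\Phi_N(1)\asymp N^\alpha\exp\int_{1/N}^1\kappa(\varepsilon_N(x))\,\frac{dx}x .$$

This solves the extremal problem on $\mathcal B_A$.

**Theorem 2.** *With $\kappa_A=|\kappa(\tanh A)|$,*
$$\sup_{c\in\mathcal B_A}|\Phi_N(1)|\asymp N^{\alpha+\kappa_A},\qquad \inf_{c\in\mathcal B_A}|\Phi_N(1)|\asymp N^{\alpha-\kappa_A}.$$
*The two orders are attained by $c=(1-a^2)|1-az^N|^{-2}$ with $a=\pm\tanh A$.*

**Remark 1.** If $\alpha$ is an integer, then $\kappa_A=0$, and $|\Phi_N(1)|\asymp N^\alpha$ on all of $\mathcal B_A$. Otherwise $\kappa_A$ is positive, and it increases to the distance from $\alpha$ to $\mathbb Z$ as $A\to\infty$.

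**Corollary 1.** *Let $g\in\mathcal B_A$ be even, and let $c(z)=g(z^N)$. Then $\Phi_N(1)\asymp N^{\alpha+\kappa(\hat g(1))}$. In particular, for fixed $a\in(-1,1)$, the factor $1+a\cos N\theta$ changes the exponent $\alpha$ into $\alpha+\frac1\pi\arcsin(\frac a2\sin\pi\alpha)$.*

#### 2.2.2. Beurling classes

We now take $c$ independent of $N$.

**Theorem 3.** *i) If $c\in\mathcal B_A$, then*
$$\Bigl|\log\frac{|\Phi_N(1)|}{N^\alpha}\Bigr|\le C+\frac{|\sin\pi\alpha|}{\pi}\sum_{n\ge0}a_n\log^+\frac N{1+|N-n|}. \tag{9}$$
*Hence $|\Phi_N(1)|=N^{\alpha+o(1)}$, and $|\Phi_N(1)|\asymp N^\alpha$ outside a set of integers of density zero.*

*ii) Suppose that $\alpha$ is not an integer. Let $\mu$ be a Beurling weight, and let $\ell_N\ge1$ satisfy $\liminf\ell_N\mu_N/\log N=0$. Then there is a positive even $c\in\mathcal W_\mu$ such that*
$$\limsup_{N\to\infty}\frac1{\ell_N}\log\frac{\Phi_N(1)}{N^\alpha}=+\infty,\qquad \liminf_{N\to\infty}\frac1{\ell_N}\log\frac{\Phi_N(1)}{N^\alpha}=-\infty .$$

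Taking $\mu\equiv1$ shows that, for non-integer $\alpha$, no rate can be given for the $o(1)$ in part i).

**Theorem 4.** *Suppose that $\alpha$ is not an integer, and let $\mu$ be a Beurling weight. The following are equivalent.*

*a) $\liminf_{n\to\infty}\mu_n/\log n>0$.*

*b) Formula (2) holds for every positive $c\in\mathcal W_\mu$ and every $j\ge0$.*

*c) The sequence $N^{-\alpha}\Phi_N(1)=N^{-\alpha}\,\mathbb E\det(1-U_N)$ is bounded for every positive $c\in\mathcal W_\mu$.*

**Remark 2.** The hypothesis of [15] is printed as "$\mu_j\ge\frac32$" and is later called a Beurling class of index at least $\frac32$. We read it as $\mu_j\ge(1+|j|)^{3/2}$. Taken literally, the printed condition allows a constant weight, and Theorem 4 shows that (2) is then false.

## 3. Proofs of the results

### 3.1. Proof of Theorem 1

We write $z=e^{-\zeta}$ with $\operatorname{Re}\zeta>0$, and $t=e^{-x}$. The plan is to derive an approximate differential equation in $x$ and to integrate it from $x=1/4$ to $x=4/N$.

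#### 3.1.1. The regular factor

Define the vector $Z$ and the function $\nu$ by
$$Z(\zeta)=\bigl(q_N^*,\ zq_N,\ s_N/E,\ 1/E\bigr)\big|_{z=e^{-\zeta}},\qquad \nu(x)=x\sup_{\operatorname{Re}\zeta\ge x/2}\|Z'(\zeta)\|.$$

**Lemma 1.** *Let $c\in\mathcal B_A$. Then $c\asymp1$ on $\mathbb T$. In the disc, $|s_N|\le\tanh A$ and $|E|\asymp1$. Moreover,*
$$|\varepsilon_N(x)|\le\tanh\Bigl(\sum_na_ne^{-|N-n|x}\Bigr)+Ce^{-Nx}, \tag{10}$$
$$|\varepsilon_N(x)|\le1-1/C\quad\text{for }x\ge1/N, \tag{11}$$
$$\int_0^\infty\nu(x)\,\frac{dx}x\le C. \tag{12}$$

*Proof.* We have $(1\pm|\gamma_n|)/\sqrt{1-|\gamma_n|^2}=e^{\pm a_n}$. So (6) gives $\|q_n\|_{\mathcal W}\le e^A$, and $e^{-A}\le|q_n^*|\le e^A$ in the closed disc. It also shows that $q_n^*$ converges uniformly. Since $|q_n^*|^{-2}dm$ tends weakly to $c\,dm$, we get $c=\lim|q_n^*|^{-2}\asymp1$.

For $|z|=r<1$, (7) and the convexity of $\operatorname{artanh}$ give $\operatorname{artanh}|s_n|\le a_n+r\operatorname{artanh}|s_{n+1}|$. Therefore
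$$\operatorname{artanh}|s_n(z)|\le\sum_{k\ge0}a_{n+k}r^k. \tag{13}$$
This proves the bounds on $s_N$ and on $E=q_N^*(1-b_Ns_N)$.

Run the recursion for $b_N(t)$ from the initial value $0$ instead of $t$, and call the result $b^\circ$. As above,
$$\operatorname{artanh}|b^\circ|\le\sum_{n<N}a_nt^{N-n}.$$
The $n$th step of the recursion has Lipschitz constant at most $te^{2a_n}$ on the closed disc. Hence $|b_N(t)-b^\circ|\le e^{2A}t^N$. Now $|\varepsilon_N|$ is the pseudohyperbolic distance between $b_N$ and $\bar s_N$, so (10) follows from (13) and the hyperbolic triangle inequality.

Apply (4) to the weight $c$. Since $c\asymp1$ and $|q_N^*|\asymp1$, we obtain $1-|b_N(t)|^2\asymp1-t^{2N+2}$. Then (11) follows from
$$1-|\varepsilon_N|^2=\frac{(1-|b_N|^2)(1-|s_N|^2)}{|1-b_Ns_N|^2}.$$

Finally, (7) gives $|s_n'|\le e^{2a_n}(|s_{n+1}|+r|s_{n+1}'|)$. Iterating and using (13),
$$|s_N'(z)|\le e^{2A}\sum_{k\ge1}ka_{N+k}r^{k-1}.$$
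Together with $\|q_N\|_{\mathcal W}\le e^A$, this yields $\|Z'(\zeta)\|\le\sum_{k\ge1}kg_ke^{-k\operatorname{Re}\zeta}$ for some $g_k\ge0$ with $\sum g_k\le C$. Integration gives (12). ∎

By (11), there is $\delta>0$, depending only on $\alpha$ and $A$, such that
$$\bigl|\kappa(|\varepsilon_N(x)|)\bigr|\le\tfrac12-\delta\qquad(x\ge1/N). \tag{14}$$

#### 3.1.2. Functions of the second kind

For a polynomial $g$ of degree at most $N+1$, put $g^\sharp(z)=z^{N+1}\overline{g(1/\bar z)}$. This involution exchanges $\varphi_N^*$ with $z\varphi_N$, and $q_N^*$ with $zq_N$.

For $p\in\operatorname{span}(\varphi_N^*,z\varphi_N)$ and $r\in\operatorname{span}(q_N^*,zq_N)$, define
$$\tilde p(z)=\sum_{k\ge0}\widehat{pf}(N+1+k)z^k,\qquad \tilde r(z)=\sum_{k\ge0}\widehat{rc}(N+1+k)z^k.$$
Some power of $f$ greater than one is integrable, so $\tilde p\in H^1$. Formula (8) gives, on $\mathbb T$,
$$cq_N^*=\overline{1/E}+z^{N+1}s_N/E,\qquad czq_N=\overline{s_N/E}+z^{N+1}/E.$$
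Thus $\widetilde{q_N^*}=s_N/E$ and $\widetilde{zq_N}=1/E$. These are the last two entries of $Z$.

Suppose that $p=p^\sharp$ and $r=r^\sharp$. By orthogonality, the Fourier coefficients of $pf$ and $rc$ with indices $1,\dots,N$ vanish. Hence
$$pf=\overline{\tilde p}+z^{N+1}\tilde p,\qquad rc=\overline{\tilde r}+z^{N+1}\tilde r .$$
Multiplying the identity $wp\cdot rc=r\cdot pf$ by $z^{-N-1}$, we obtain the Wronskian relation
$$\operatorname{Re}\,(w\,p\,\tilde r-r\,\tilde p)=0\quad\text{a.e. on }\mathbb T. \tag{15}$$

From now on,
$$p=\tau\varphi_N^*+\bar\tau z\varphi_N,\qquad|\tau|=1.$$
Then $p=p^\sharp$, and $p$ has no zero in the open disc. For $|\zeta|<\pi$ and $\operatorname{Re}\zeta>0$, put
$$d(\zeta)=\bigl(2\sinh(\zeta/2)\bigr)^\alpha,\qquad u(\zeta)=d(\zeta)\,p(e^{-\zeta}),\qquad v(\zeta)=\tilde p(e^{-\zeta})/d(\zeta),$$
with the principal branch. We have $|d(\zeta)|\asymp|\zeta|^\alpha$ for $|\zeta|\le1$. On the boundary, $d(\pm i\theta)=e^{\pm i\pi\alpha/2}\sqrt w$ for $0<\theta<\pi$.

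We also use the polynomial
$$P(z)=\frac{(1-tz)K_N(z,t)}{(1-t^2)K_N(t,t)}.$$
By (4), it belongs to $\operatorname{span}(\varphi_N^*,z\varphi_N)$. Since $P(t)=1$ and $P^\sharp(t)=0$, the pair $P,P^\sharp$ is a basis of that space, and
$$p=p(t)P+\overline{p(t)}P^\sharp . \tag{16}$$

**Lemma 2.** *Let $1/N\le x\le1$. Then $K_N(t,t)\asymp x^{-2\alpha-1}$. For $\operatorname{Re}\zeta>0$ and $1/N\le|\zeta|\le1$,*
$$|u(\zeta)|+|v(\zeta)|\le C\,|u(x)|\,\frac{x+|\zeta|}{\sqrt{x\operatorname{Re}\zeta}}. \tag{17}$$

*Proof.* Let $M=\lfloor N/2\rfloor$ and
$$Q(z)=\varphi_M^{0*}(z)\,\frac{1-(tz)^M}{1-tz}.$$
Then $\deg Q\le N$, and $|Q|\asymp|\varphi_M^{0*}|/|1-tz|$ in the closed disc. For $z=e^{-\zeta}$ as in the statement, we claim that
$$\int\frac{|\varphi_M^{0*}(\xi)|^2f(\xi)}{|\xi-z|^2}\,dm(\xi)\le\frac C{\operatorname{Re}\zeta}. \tag{18}$$
By (5), the numerator is bounded outside the arc $|1-\xi|<1/(8N)$, and $\int|\xi-z|^{-2}dm=(1-|z|^2)^{-1}$. On that arc the numerator has integral $O(1/N)$. There $|\xi-z|\ge|\zeta|/8$, because $|1-z|\ge|\zeta|/4$. The arc therefore contributes $O(1/|\zeta|)$, which proves (18).

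Taking $\zeta=x$ gives $\int|Q|^2f\,dm\le C/x$, while $|Q(t)|\asymp x^{-\alpha-1}$. This proves the lower bound for $K_N(t,t)$. The upper bound follows from the inequality
$$|g(z)|\le\|g\|_{H^2}(1-|z|^2)^{-1/2}, \tag{19}$$
applied to $(1-z)^\alpha$ times a polynomial.

Since $|P^\sharp|=|P|$ on $\mathbb T$, (16) now gives
$$\int\frac{|p|^2f}{|1-t\xi|^2}\,dm\le\frac{4|p(t)|^2}{(1-t^2)^2K_N(t,t)}\le C\,\frac{|u(x)|^2}{x}. \tag{20}$$
Apply (19) to $(1-z)^\alpha p/(1-tz)$, and use $|1-tz|\le x+|\zeta|$. This proves (17) for $u$.

For $v$, we use the identity
$$Q(z)\tilde p(z)=\int\frac{\bar\xi^{N+1}Q(\xi)p(\xi)f(\xi)}{1-z\bar\xi}\,dm(\xi).$$
It holds because $(Q(\xi)-Q(z))/(1-z\bar\xi)$ is a combination of $\xi,\dots,\xi^N$, whose contributions vanish by orthogonality. By Cauchy–Schwarz, (18) and (20), the integral is at most $C|u(x)|(x\operatorname{Re}\zeta)^{-1/2}$. Since $|Q(z)|\asymp|\zeta|^{-\alpha}/|1-tz|$, the bound for $v$ follows. ∎

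#### 3.1.3. The equation along the radius

Put $h_x(y)=\min(x/y,y/x)$ and
$$\eta(x)=\nu(x)+x^\delta+(Nx)^{-\delta}+\int_0^\infty h_x(y)^\delta\,\nu(y)\,\frac{dy}y .$$
By (12) and Fubini's theorem,
$$\int_{1/N}^1\eta(x)\,\frac{dx}x\le C. \tag{21}$$

**Lemma 3.** *For $4/N\le x\le1/4$,*
$$\Bigl|\frac{xu'(x)}{u(x)}\Bigr|\le\bigl|\kappa(|\varepsilon_N(x)|)\bigr|+C\eta(x).$$
*If $c$ is even and $\tau=1$, then*
$$\frac{xu'(x)}{u(x)}=-\kappa(\varepsilon_N(x))+O(\eta(x)).$$

*Proof.* Fix $x$.

**Choice of a basis.** Let $s=s_N(t)$. Choose a real $\phi$ such that $\varepsilon=e^{-2i\phi}\varepsilon_N(x)$ is real, with $\phi=0$ if $c$ is even. Write $\kappa=\kappa(\varepsilon)$, and set
$$r_1=e^{i\phi}\,\frac{q_N^*-szq_N}{\sqrt{1-|s|^2}},\qquad r_2=r_1^\sharp,\qquad \lambda=\frac{e^{i\phi}E(t)}{\sqrt{1-|s|^2}}.$$
By Lemma 1, $|\lambda|\asymp1$. At the point $z=t$,
$$(r_1,\tilde r_1)=(\lambda,0),\qquad(r_2,\tilde r_2)=(-\varepsilon\lambda,\ 1/\lambda). \tag{22}$$

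**Two Wronskians that almost agree.** Let $\omega\in\{1,i\}$, and put
$$\sigma=-\omega^2\kappa,\qquad\beta_\pm=\omega e^{\pm i\pi(\sigma+\alpha)/2},\qquad r_\pm=\bar\beta_\pm r_1+\beta_\pm r_2 .$$
Then $r_\pm=r_\pm^\sharp$. Define
$$F_\pm(\zeta)=e^{\mp i\pi\sigma/2}\Bigl(\frac\zeta x\Bigr)^\sigma\Bigl(e^{\mp i\pi\alpha/2}u(\zeta)\,\tilde r_\pm(e^{-\zeta})-e^{\pm i\pi\alpha/2}v(\zeta)\,r_\pm(e^{-\zeta})\Bigr).$$
By (15), $\operatorname{Re}F_\pm(\pm i\theta)=0$ for almost every $\theta\in(0,\pi)$.

Replace $r_\pm$ and $\tilde r_\pm$ in this definition by their values at $t$, given by (22). The result is
$$\omega\Bigl(\frac\zeta x\Bigr)^\sigma\Bigl(\frac u\lambda+\bigl(\varepsilon e^{\pm i\pi\alpha}-\omega^2e^{\mp i\pi\sigma}\bigr)\lambda v\Bigr).$$
The coefficient of $\lambda v$ has imaginary part $\pm(\varepsilon\sin\pi\alpha-\sin\pi\kappa)$, which vanishes by the definition of $\kappa$. Both signs therefore give the same function,
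$$G=\omega\Bigl(\frac\zeta x\Bigr)^\sigma H_\omega,\qquad H_\omega=\frac u\lambda+(\varepsilon\cos\pi\alpha-\omega^2\cos\pi\kappa)\,\lambda v .$$
The coordinates of $r_\pm$ in the basis $q_N^*,zq_N$ are bounded. Hence
$$|F_\pm(\zeta)-G(\zeta)|\le C\,|\zeta/x|^\sigma\bigl(|u(\zeta)|+|v(\zeta)|\bigr)\,\|Z(\zeta)-Z(x)\|. \tag{23}$$

**Cauchy's formula.** On the annulus $1/N\le|\zeta|\le1$, let $F=F_+$ in the first quadrant and $F=F_-$ in the fourth. Extend $F$ by $F(-\bar\zeta)=-\overline{F(\zeta)}$.

The boundary values on the imaginary axis are purely imaginary. They are attained locally in $L^1$, since $\tilde p\in H^1$ and $\tilde r_\pm$ is bounded. By the reflection principle, $F$ is analytic on the upper and on the lower half-annulus, up to the boundary.

Adding the two Cauchy formulas gives
$$F(\zeta)=\frac1{2\pi i}\int_\Gamma\frac{J(y)}{y-\zeta}\,dy .$$
Here $\Gamma$ consists of the two boundary circles and the two real segments of the annulus. On the circles, $|J|=|F|$. On the segments, $|J(\pm y)|=|F_+(y)-F_-(y)|$. By (14), (17) and (23),
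$$|J(\pm y)|\le C|u(x)|\,h_x(y)^{\delta-1}\,\|Z(y)-Z(x)\|,\qquad1/N<y<1.$$
Likewise, the mean of $|F|$ on the circle of radius $y\in\{1/N,1\}$ is at most $C|u(x)|h_x(y)^{\delta-1}$, because $|\cos\theta|^{-1/2}$ is integrable.

Let $\mathcal R=\{x/2\le|\zeta|\le2x\}$. For $y\in\Gamma$, the area mean over $\zeta\in\mathcal R$ of
$$\Bigl|\frac1{y-\zeta}-\frac{\mathbf 1_{|y|>x}}y\Bigr|$$
is at most $Ch_x(|y|)/|y|$. Indeed, this mean is $O(1/x)$ for $|y|\le4x$ and $O(x/|y|^2)$ otherwise. So there is a constant $F_0$ such that
$$\frac1{|\mathcal R|}\int_{\mathcal R}|F-F_0|\le C|u(x)|\Bigl(x^\delta+(Nx)^{-\delta}+\int_0^\infty h_x(y)^\delta\|Z(y)-Z(x)\|\frac{dy}y\Bigr).$$
Since $\|Z'(y)\|\le\nu(y)/y$, Fubini's theorem bounds the last integral by $\delta^{-1}\int h_x^\delta\,\nu\,dy/y$. The right side is thus at most $C\eta(x)|u(x)|$.

At the cost of a factor $2$, we may take $F_0$ to be the mean of $F$ over $\mathcal R$. By the reflection symmetry, $F_0$ is then purely imaginary.

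**Conclusion.** On the disc $|\zeta-x|\le x/2$, (17) and (23) give $|F-G|\le C\nu(x)|u(x)|$. The mean of $|G-F_0|$ on this disc is therefore $O(\eta(x)|u(x)|)$. As $G$ is analytic there,
$$|\operatorname{Re}G(x)|+|xG'(x)|\le C\eta(x)|u(x)|.$$
Up to errors of this size, at the point $x$ we have
$$H_\omega=-\omega^2\overline{H_\omega},\qquad xH_\omega'=-\sigma H_\omega=-\kappa\overline{H_\omega}.$$
The equation $xH'=-\kappa\bar H$ is real-linear, and it is the same for both values of $\omega$. Moreover,
$$\frac u\lambda=\frac{(\cos\pi\kappa+\varepsilon\cos\pi\alpha)H_1+(\cos\pi\kappa-\varepsilon\cos\pi\alpha)H_i}{2\cos\pi\kappa}.$$
The coefficients here are real, and they are bounded by (14). Consequently
$$xu'(x)=-\kappa\,\frac\lambda{\bar\lambda}\,\overline{u(x)}+O\bigl(\eta(x)|u(x)|\bigr).$$
This proves the first assertion. If $c$ is even and $\tau=1$, then $\lambda$ and $u(x)$ are real, and the second follows. ∎

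#### 3.1.4. Passage to the point 1

At $x=1/4$, (4) and Lemma 2 give $|\varphi_N^*(t)|^2-t^2|\varphi_N(t)|^2\asymp1$. Since $|\varphi_N(t)|\le|\varphi_N^*(t)|$, it follows that $|u(1/4)|\asymp1$.

Now fix $t=e^{-4/N}$, so that $|p(t)|\asymp N^\alpha|u(4/N)|$. Integrating Lemma 3 and using (21), we get, uniformly in $\tau$,
$$C^{-1}N^\alpha e^{-I_N}\le|p(t)|\le CN^\alpha e^{I_N}. \tag{24}$$
If $c$ is even and $\tau=1$, we get more precisely
$$|p(t)|\asymp N^\alpha\exp\int_{1/N}^1\kappa(\varepsilon_N(x))\,\frac{dx}x . \tag{25}$$
The omitted intervals $[1/N,4/N]$ and $[1/4,1]$ contribute $O(1)$ to the integrals.

We claim that, for this value of $t$,
$$|P(z)|+|P^\sharp(z)|\le C\quad\text{for }|z-1|\le1/N,\qquad\text{and}\qquad|P(1)|\ge1/C. \tag{26}$$
By (5) and $c\asymp1$, we have $K_N(1,1)\asymp N^{2\alpha+1}$, and $K_N(z,z)\le CN^{2\alpha+1}$ for $|z-1|\le2/N$. Points outside the disc are handled by the definition of $\varphi_n^{0*}$. Cauchy–Schwarz and Lemma 2 now give the first part of (26).

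For the second part, (4) implies
$$P(z)\overline{P(1)}-P^\sharp(z)\overline{P^\sharp(1)}=\frac{(1-z)K_N(z,1)}{(1-t^2)K_N(t,t)}.$$
Differentiate at $z=1$. The right side gives a quantity of modulus $\asymp N$. By Cauchy's estimate, the left side gives at most $CN|P(1)|$. This proves (26).

Note also that $\Phi_N/\varphi_N\asymp1$, since $\exp\int\log f\,dm\le\int|\Phi_N|^2f\,dm\le\int f\,dm$.

**Upper bound.** By (16), (24) and (26), $|p(z)|\le CN^\alpha e^{I_N}$ for $|z-1|\le1/N$. The polynomial $z\varphi_N$ is a fixed linear combination of the polynomials $p$ with $\tau=1$ and $\tau=i$. Cauchy's estimates give the upper bound in i).

**Lower bound.** The map $\tau\mapsto p(t)$ is real-linear and invertible. We can therefore choose a unimodular $\tau$ with $p(t)P(1)>0$. Then
$$2|\varphi_N(1)|\ge|p(1)|=2|p(t)||P(1)|\ge C^{-1}N^\alpha e^{-I_N}.$$
A polynomial $g$ of degree $n$ with all its zeros in the open disc satisfies $\operatorname{Re}\,(g'(1)/g(1))\ge n/2$. With the Gauss–Lucas theorem, this gives $|\Phi_N^{(j)}(1)|\ge(N/4)^j|\Phi_N(1)|$ for $j\le N/2$. Part i) is proved.

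**The even case.** Take $\tau=1$. Then $p(t)$ and $P(1)$ are real, and (16) gives $\varphi_N(1)=p(t)P(1)$. Also $\Phi_N(1)>0$, since $\Phi_N$ is real and monic with its zeros in the open disc. Part ii) follows from (25) and (26). ∎

### 3.2. Proof of Theorem 2 and Corollary 1

We first compute the effect of one isolated coefficient.

**Lemma 4.** *Let $c\in\mathcal B_A$ be even. Suppose that $\gamma_n=0$ for $N/2\le n<3N/2$, except possibly for $n=N-1$. Then $\Phi_N(1)\asymp N^{\alpha+\kappa(\gamma_{N-1})}$.*

*Proof.* By (7), $|b_{N-1}(t)|\le t^{N/3}$ and $|s_N(t)|\le t^{N/3}$. One more step of (7) gives $b_N(t)=-t\gamma_{N-1}+O(t^{N/3})$. Hence
$$\varepsilon_N(x)=\gamma_{N-1}+O(x+e^{-Nx/3}).$$
The error has a bounded integral against $dx/x$ on $[1/N,1]$. By (11), $\kappa$ is Lipschitz on the relevant interval. The lemma follows from Theorem 1 ii). ∎

By (10) and (11), $I_N\le\kappa_A\log N+C$ for every $c\in\mathcal B_A$. Theorem 1 i) then gives
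$$C^{-1}N^{\alpha-\kappa_A}\le|\Phi_N(1)|\le CN^{\alpha+\kappa_A}.$$
The density $(1-a^2)|1-az^N|^{-2}$ has $\gamma_{N-1}=a$, and its other coefficients vanish. Lemma 4 with $a=\pm\tanh A$ shows that both bounds are attained. This proves Theorem 2.

For $c(z)=g(z^N)$, we have $\gamma_{kN-1}(c)=\gamma_{k-1}(g)$ for $k\ge1$, and the other coefficients vanish [16, §1.6]. Since $\gamma_0(g)=\hat g(1)$, Corollary 1 also follows from Lemma 4. ∎

### 3.3. Proof of Theorem 3

**Part i).** For $y\ge0$, the convexity of $\arcsin$ on $[0,1]$ and the inequality $\arcsin(\tanh y)\le y$ give
$$|\kappa(\tanh y)|\le\frac{|\sin\pi\alpha|}{\pi}\,y.$$
For every integer $k\ge0$,
$$\int_{1/N}^1e^{-kx}\,\frac{dx}x\le\log^+\frac N{1+k}+C.$$
Thus (9) follows from (10), (11) and Theorem 1 i).

Call $S_N$ the sum in (9). Then
$$S_N\le A\log2+\log N\sum_{n>N/2}a_n=o(\log N).$$
The average of $\log^+\frac N{1+|N-n|}$ over $M<N\le2M$ is bounded uniformly in $n$ and $M$. For fixed $n$, it tends to $0$ as $M\to\infty$. By dominated convergence, the average of $S_N$ tends to $0$. Hence $S_N\le1$ outside a set of density zero.

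**Part ii).** Choose integers $N_k\ge16$, for $k\ge1$, with
$$N_{k+1}\ge2N_k,\qquad \ell_{N_k}\mu_{N_k}\le4^{-k}\log N_k .$$
Set
$$\gamma_{N_k-1}=\frac{(-1)^k}{2^{k+1}\mu_{N_k}},$$
and let all other $\gamma_n$ be zero. This real summable sequence defines a positive even density $c$.

We check that $c\in\mathcal W_\mu$. Let $\Psi_n=q_n^*/q_n^*(0)$. On $\mathbb T$, (6) reads $\Psi_{n+1}=\Psi_n-\gamma_nz^{n+1}\overline{\Psi_n}$, so
$$\|\Psi_{n+1}-\Psi_n\|_\mu\le|\gamma_n|\,\mu_{n+1}\|\Psi_n\|_\mu .$$
Since $\sum|\gamma_n|\mu_{n+1}=\frac12$, the sequence $\Psi_n$ converges in $\mathcal W_\mu$ to a limit $\Psi$ with $\|\Psi-1\|_\mu\le e^{1/2}-1<1$. Thus $\Psi$ is invertible in $\mathcal W_\mu$. The density $c$ is a constant multiple of $|\Psi|^{-2}$, so it belongs to $\mathcal W_\mu$.

Lemma 4 applies at each $N=N_k$ and gives
$$\log\frac{\Phi_{N_k}(1)}{N_k^\alpha}=\kappa(\gamma_{N_k-1})\log N_k+O(1).$$
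The main term alternates in sign, and its modulus is at least $\pi^{-1}|\sin\pi\alpha|\,2^{k-1}\ell_{N_k}$. This proves ii). ∎

### 3.4. Proof of Theorem 4

Clearly b) implies c). Theorem 3 ii) with $\ell_N=1$ shows that c) implies a).

Assume a), and let $\varpi$ be the modulus of continuity of a positive $c\in\mathcal W_\mu$. Then $\varpi(y)\le\sum_n|\hat c(n)|\min(2,|n|y)$. Since $\sum_n|\hat c(n)|\log(2+|n|)<\infty$, we obtain the Dini condition
$$\int_0^1\varpi(y)\,\frac{dy}y<\infty. \tag{27}$$
The appendix derives (2) from (27), which proves b). ∎

## 4. Appendix: formula (2) under the Dini condition

Let $c\in\mathcal W$ be positive and satisfy (27). Constants may now depend on $c$. By the Wiener–Lévy theorem, $c_1$ is continuous and has no zero in the closed disc. Put
$$R_N=K_N(\cdot,0)=\varphi_N^*(0)\varphi_N^*,\qquad\rho(z)=(|1-z|+1/N)^{-\alpha}.$$
The reproducing properties of $K_N$ and $K_N^0$ give, for $z\in\mathbb T$,
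$$c(z)R_N(z)=R_N^0(z)+\int\bigl(c(z)-c(\xi)\bigr)R_N(\xi)K_N^0(z,\xi)\,w(\xi)\,dm(\xi). \tag{28}$$

**A uniform bound.** By (4), (5) and Cauchy–Schwarz,
$$|K_N^0(z,\xi)|\le\frac{C\rho(z)\rho(\xi)}{|z-\xi|+1/N}.$$
The function $\rho^2w$ is bounded outside the arc $|1-\xi|<1/N$, and its integral over that arc is $O(1/N)$.

Let $X_N=\max_{\mathbb T}|R_N|/\rho$. The part of the integral in (28) over $|\xi-z|<h$ is then at most
$$CX_N\rho(z)\Bigl(\varpi(h)+\int_0^h\varpi(y)\frac{dy}y\Bigr). \tag{29}$$
The remaining part is at most $C_h\rho(z)$, since $R_N$ and $\rho$ are bounded in $L^2(w)$. For small fixed $h$ we obtain $X_N\le C+X_N/2$. So $X_N$ is bounded.

**The limit.** Take $z=z_N=e^{iy/N}$ in (28), with $y$ real and fixed. By (29), a small fixed arc around $1$ contributes an arbitrarily small multiple of $N^\alpha$.

Outside that arc, use (4) for $K_N^0$. By Szegő's theorem [16, §2.4], we have, in $L^2(w)$,
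$$R_N\to\frac{(1-\xi)^{-\alpha}}{c_1(0)c_1(\xi)},\qquad\varphi_N^{0*}\to(1-\xi)^{-\alpha}.$$
The same theorem gives $R_N(0)\to c_1(0)^{-2}$ and $\varphi_N^{0*}(0)\to1$. The orthonormal sequence $\varphi_N^0$ tends weakly to $0$. Therefore
$$c(1)R_N(z_N)=\varphi_N^{0*}(z_N)\Bigl(1+\frac1{c_1(0)}\int\frac{c(1)-c(\xi)}{c_1(\xi)(1-\bar\xi)}\,dm(\xi)\Bigr)+o(N^\alpha).$$
With $1-t\bar\xi$ in place of $1-\bar\xi$, the integral equals $c(1)/c_1(t)-c_1(0)$, by Cauchy's formula. Condition (27) allows us to let $t\uparrow1$.

Since $\Phi_N^*=R_N/R_N(0)$, taking conjugates gives
$$\Phi_N(e^{iy/N})=\frac{c_1(0)}{\overline{c_1(1)}}\,\Phi_N^0(e^{iy/N})+o(N^\alpha). \tag{30}$$

**The derivatives.** The bound on $X_N$, the maximum principle and reflection in $\mathbb T$ show that $N^{-\alpha}\Phi_N(e^{iy/N})$ is locally bounded for complex $y$, uniformly in $N$. The same holds for $\Phi_N^0$. By Vitali's theorem, (30) holds locally uniformly in $y\in\mathbb C$, so it may be differentiated.

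Finally, the polynomials of $w$ are explicit [11, §8.2]:
$$\Phi_N^0(z)=\frac{(2\alpha+1)_N}{(\alpha+1)_N}\,{}_2F_1(-N,\alpha+1;2\alpha+1;1-z).$$
This gives
$$(\Phi_N^0)^{(j)}(1)\sim\frac{\Gamma(\alpha+j+1)}{\Gamma(2\alpha+j+1)}\,N^{\alpha+j},$$
and (2) follows. The use of the comparison identity (28) goes back to Korous [12]. ∎

## References

[1] M. U. Ambroladze, On the possible rate of growth of polynomials orthogonal with a continuous positive weight, *Math. USSR-Sb.* 72 (1992).

[2] A. Aptekarev, S. Denisov, D. Tulyakov, On a problem by Steklov, *J. Amer. Math. Soc.* 29 (2016), 1117–1165.

[3] V. M. Badkov, Asymptotic and extremal properties of orthogonal polynomials corresponding to weight having singularities, *Proc. Steklov Inst. Math.* 198 (1994), 37–82.

[4] G. Baxter, A convergence equivalence related to polynomials orthogonal on the unit circle, *Trans. Amer. Math. Soc.* 99 (1961), 471–487.

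[5] R. Bessonov, S. Denisov, Zero sets, entropy, and pointwise asymptotics of orthogonal polynomials, *J. Funct. Anal.* 280 (2021).

[6] R. Bessonov, A. Nicolau, From local to global asymptotic behaviour of orthogonal polynomials, arXiv:2606.04640.

[7] P. Deift, A. Its, I. Krasovsky, Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher–Hartwig singularities, *Ann. of Math.* 174 (2011), 1243–1299.

[8] S. Denisov, The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$, arXiv:1611.00267.

[9] J. S. Geronimo, A. Martínez-Finkelshtein, On extensions of a theorem of Baxter, arXiv:math/0508224.

[10] A. Inoue, AR and MA representation of partial autocorrelation functions, with applications, *Probab. Theory Related Fields* 140 (2008), 523–551.

[11] M. E. H. Ismail, *Classical and Quantum Orthogonal Polynomials in One Variable*, Cambridge University Press, 2005.

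[12] J. Korous, comparison theorem for orthogonal polynomials (1938), as presented in [17, §7.1].

[13] S. Khrushchev, Schur's algorithm, orthogonal polynomials, and convergence of Wall's continued fractions in $L^2(\mathbb T)$, *J. Approx. Theory* 108 (2001), 161–248.

[14] A. Martínez-Finkelshtein, K. T.-R. McLaughlin, E. B. Saff, Asymptotics of orthogonal polynomials with respect to an analytic weight with algebraic singularities on the circle, arXiv:math/0605715.

[15] P. Rambour, A. Seghier, Comportement asymptotique des polynômes orthogonaux associés à un poids ayant un zéro d'ordre fractionnaire sur le cercle. Applications aux valeurs propres d'une classe de matrices aléatoires unitaires, arXiv:0904.0777.

[16] B. Simon, *Orthogonal Polynomials on the Unit Circle*, Parts 1 and 2, American Mathematical Society, 2005.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
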